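\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\xx}{\boldsymbol{x}}
\newcommand{\yy}{\boldsymbol{y}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\tbigO}{\widetilde{\mathcal{O}}}
\newcommand{\Switch}{\mathsf{Switch}}
\newcommand{\Test}{\mathsf{Test}}
\newcommand{\Clip}{\mathsf{Clip}}
\newcommand{\Sample}{\mathsf{Sample}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\sgn}{sgn}
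\DeclareMathOperator{\sat}{sat}
\numberwithin{equation}{section}

\title{A Polylogarithmic Quantum Query Bound in Nonconvex Optimization with Discontinuous Wells}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we study sums of $d$ one-dimensional wells written in an unknown orthonormal basis. Leng, Zheng, and Wu [arXiv:2311.00811] proved that, for identical smooth double wells with a spectral gap, Quantum Hamiltonian Descent finds the global minimizer to precision $\delta$ with $\tbigO(d^3/\delta^2)$ queries and $\tbigO(d^4/\delta^2)$ gates. We give a quantum algorithm that uses $\bigO(\log^2 d+\log(1/\delta))$ queries and $\tbigO(d)$ gates. It needs no spectral gap, and it extends to wells that are unknown, distinct, and discontinuous. In particular, it solves the rotated square well problem with $\polylog(d)$ queries, improving the recent bound $d^{o(1)}$. On the classical side, we prove that every algorithm needs $\Omega(d)$ queries on both families. For square wells this holds even when a query returns all derivatives.
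\end{abstract}

\section{Introduction}
Global optimization of a nonconvex function is difficult because local information says little about distant wells. Rotated separable functions isolate this difficulty. They can have exponentially many local minima, and the structure that would make them easy is hidden by a change of basis.

Quantum dynamics can use this structure without finding it. Leng, Zheng, and Wu~\cite{LZW} observed that Quantum Hamiltonian Descent (QHD)~\cite{QHD} factorizes in the hidden basis. They deduced that it minimizes a rotated sum of double wells with $\tbigO(d^3/\delta^2)$ queries, assuming a spectral gap. Herman et al.~\cite{Herman} proved gap estimates, extended the polynomial bound to blocks of constant size, and gave polynomial-time classical algorithms, one of which learns the rotation from Hessians. Ozgul et al.~\cite{Ozgul} obtained polynomial bounds for annealed gradient methods.

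Recently, Bharadwaj, Luo, and Zhou~\cite{BLZ} found much faster quantum algorithms for two families. For an analytic $f$ whose gradient at the origin is a nonzero multiple of the minimizer, two queries suffice. This covers identical wells with $w'(0)\ne0$, including the numerical example of~\cite{LZW}. The condition fails if $w'(0)=0$, as for $x^4+x^3-x^2$, and in general if the wells are distinct or shifted. For square wells with unknown shifts, they give an algorithm with $d^{o(1)}$ queries.

In this work, we prove a polylogarithmic query bound for a class that contains the instances of~\cite{LZW}, the square wells of~\cite{BLZ}, and wells of unknown shape with polynomially many jumps. To our knowledge, no such bound was known for the full class of~\cite{LZW} or for square wells.

\subsection{Problem formulation}\label{sec:problem}
Fix parameters $K,V\ge2$ and $\sigma,r\in(0,1]$. For $w\colon\R\to\R$ we write
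\[
h(x)\coloneqq\E\,w(x+\sigma g),\qquad g\sim\mathcal N(0,1),
\]
for its Gaussian smoothing.

\begin{definition}[Admissible wells]\label{defn:well}
A function $w=\bar w+v$ is an \textbf{admissible well} with center $x^*\in[-K,K]$ if:
\begin{enumerate}
\item $|v|\le K$, and the total variation of $v$ on $\R$ is at most $V$;
\item either $\bar w=0$ (a \textbf{bounded} well), or $\bar w\in C^2$ and, for all $x$,
\[
|\bar w(0)|,|\bar w'(0)|\le K,\qquad |\bar w''(x)|\le K(1+x^2),\qquad \bar w(x)\ge x^4/K-K
\]
(a \textbf{confining} well);
\item $h(x)\ge h(x^*)+1/K$ whenever $|x|\le K+1$ and $|x-x^*|\ge r$.
\end{enumerate}
The well is \textbf{regular} if, in addition, $x^*$ is its unique global minimizer and $w$ is $C^2$ with $1/K\le w''\le K$ on $[x^*-3r,x^*+3r]$.
\end{definition}

\begin{definition}[Optimization instances]\label{defn:instance}
An \textbf{instance} is a function
\begin{equation}\label{eqn:f}
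f(\xx)=\sum_{k=1}^d w_k\big((U\xx)_k\big),
\end{equation}
where $U$ is orthogonal and the $w_k$ are admissible wells, either all bounded or all confining. We call $(U\xx)_k$ the \emph{hidden coordinates} of $\xx$ and put $\xx^*=U^\top(x_1^*,\dots,x_d^*)^\top$. An algorithm knows $K,V,\sigma,r$ and the type of the wells. It knows neither $U$ nor the $w_k$.
\end{definition}

\paragraph{Double wells.}
The class $\mathcal C(w,d)$ of~\cite{LZW} consists of the functions~\eqref{eqn:f} with all $w_k$ equal to one smooth, gapped well $w$ that has quartic growth and a unique, nondegenerate global minimizer. Their definition also asks for $|w''|\le\rho$, which, as they note, a quartic satisfies only on compact sets. We use the weaker condition $|w''(x)|\le\rho(1+x^2)$, which quartics satisfy everywhere.

Every such $w$, gapped or not, is a regular confining well with $v=0$. Indeed, choose $r$ so that $w''>0$ on $[x^*-3r,x^*+3r]$. Choose $K$ large enough for all the stated bounds and for $w(x)\ge w(x^*)+2/K$ when $|x-x^*|\ge r$. Then condition 3 holds for small $\sigma$, since $h\to w$ uniformly on compact sets.

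\paragraph{Square wells.}
The rotated square well problem~\cite{BLZ} has $w_k(x)=-1$ for $|x-x_k^*|<a$ and $w_k(x)=0$ otherwise. We take the half-width $a$ fixed and the shifts $x_k^*$ bounded. The smoothing is strictly increasing in $|x-x_k^*|$. Hence these are admissible bounded wells with $V=2$, $\sigma=1$, $r=\min(a,1)/4$, and a large constant $K$.

\subsection{Main theoretical result}
As in~\cite{LZW}, the algorithm has coherent access to the values of $f$ on $\R^d$. A query is one use of $O_f\colon|\xx\rangle|0\rangle\mapsto|\xx\rangle|f(\xx)\rangle$ or its inverse. Polylogarithmically many bits per number will suffice.

\begin{theorem}[Informal version of Theorem~\ref{thm:main}]\label{thm:informal}
With probability at least $2/3$ and $\tbigO(d)$ gates, a quantum algorithm finds
\begin{enumerate}
\item a point within distance $\delta$ of the minimizer of any $f\in\mathcal C(w,d)$, using $\bigO(\log^2d+\log(1/\delta))$ queries;
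\item an exact global minimizer of any rotated square well instance, using $\polylog(d)$ queries;
\item a point whose hidden coordinates are all within $3r$ of the centers, for any instance with $V\le\poly(d)$, using $\polylog(d)$ queries.
\end{enumerate}
\end{theorem}

We keep the idea of~\cite{LZW} of using only operations that factorize in the hidden basis. A constant number of them already locates each center with probability close to one, and it is natural to average $\bigO(\log d)$ independent runs. Jumps in the wells defeat this plan. A jump scatters a wave packet to momenta above $P$ with probability of order $1/P$, so the runs have huge errors in a few unknown directions.

Our main construction \emph{clips} the hidden coordinates of a vector without learning the basis. For bounded wells, the clipping must itself be done with scattering gates. Moreover, the measurement noise incurred in removing one large error would ruin all the correct coordinates. We solve both problems with a switch. It shifts the queries for correct coordinates far away, where the oracle acts almost trivially and a squeezed probe returns almost exactly zero. On incorrect coordinates, the oracle undoes the squeezing and writes a correction on the probe. Each round then repairs an incorrect coordinate with probability at least $1/2$.

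\subsection{Comparison with classical optimization algorithms}
Bharadwaj, Luo, and Zhou~\cite{BLZ} prove a classical lower bound of $\Omega(d/\log d)$ for answers of $\bigO(\log d)$ bits. In Section~\ref{sec:classical} we show that $d$ queries are necessary on $\mathcal C(w,d)$ whenever $x^*\neq0$, even with exact real answers. For square wells, more than $d/4$ queries are necessary even with gradients, Hessians, and all higher derivatives. Thus Theorem~\ref{thm:informal} cannot be obtained by feeding quantum estimates of $\nabla f$ to a classical method.

We also solve square wells of fixed width with $\bigO(d\log d)$ classical queries, improving the bound $\bigO(d^2\log d)$ of~\cite{BLZ}. Our lower bound is therefore nearly tight, and learning the rotation, conjectured there to be the best classical strategy, is not optimal.

\subsection{Discussions on the techniques and limitations}
Several ingredients come from earlier work. Reading a slope from a phase is Jordan's algorithm~\cite{Jordan}. Gaussian smoothing is standard in zeroth-order optimization~\cite{NS}, and our averaging of weak random phases resembles randomized Hamiltonian simulation~\cite{Campbell}. Building polynomials from one nonlinearity is familiar from neural networks~\cite{LLPS} and continuous-variable computation~\cite{LB}. Squeezed probes~\cite{Caves}, clipped means~\cite{LM}, and computation with faulty gates~\cite{vN} are also well-known ideas. Our contribution is to make error correction work in a basis that remains unknown.

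The separation is between $\polylog(d)$ and $\Omega(d)$ queries. Separations that are superpolynomial in $d$ are known for other, specially constructed objectives~\cite{LWWZ}. Our algorithm is not QHD. It relies on exact separability, queries points of norm up to $2^{\polylog(d)}$, and does not treat the blocks of~\cite{Herman}. Its constants, and the exponent of the logarithm for bounded wells, are large and not optimized. Where the two-query algorithm of~\cite{BLZ} applies, it remains faster. Our gate count is optimal up to logarithmic factors, since the output has $d$ entries.

\paragraph{Notation.}
Constants, including those in $\bigO(\cdot)$, depend only on $K,\sigma,r$. Each $\poly(\cdot)$ is a polynomial with constant coefficients and absolute degree, and $\tbigO$ hides a factor $\poly(\log(dV/\delta))$. The letters $g,g_i,\bg$ denote standard Gaussians.

\section{Preliminaries}
\subsection{Programs that factorize in the hidden basis}
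Let $\hat q$ and $\hat p=-i\nabla$ be position and momentum on $L^2(\R^d)$. Let $\psi_W\propto e^{-\|q\|^2/(4W^2)}$ be the state whose position has law $\mathcal N(0,W^2I)$ and whose momentum has law $\mathcal N(0,I/(4W^2))$. A \emph{kick} is a unitary
\begin{equation}\label{eqn:kick}
\exp\big(it\,f(\yy+\varsigma\bg+sX)\big),\qquad X\in\{\hat q,\hat p\}.
\end{equation}
Here $t,s,\varsigma$ are scalars, $\yy$ is a classical vector, and $\bg$ is a fresh Gaussian vector used nowhere else. The \emph{jitter} $\varsigma$ equals $\sigma$ unless stated otherwise. A kick costs two queries. A momentum kick is a position kick conjugated by the Fourier transform.

A \emph{program} acts on classical variables in $\R^d$ through a fixed sequence of instructions of three kinds:
\begin{enumerate}
\item draw a standard Gaussian vector;
\item form a linear combination of variables with scalar coefficients;
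\item run a \emph{circuit}: prepare some $\psi_W$ with $W\ge1$, apply kicks whose vectors $\yy$ are variables, measure $\hat p$, and store the outcome.
\end{enumerate}
All scalars are fixed in advance or drawn at random independently of everything else. The \emph{length} of a program is its number of instructions and kicks. The same program can be run in dimension one, with a well $w$ in place of $f$.

\begin{lemma}[Factorization]\label{lem:factor}
Run a program on an instance $f$. The $k$-th hidden coordinates of its variables have the same joint law as the variables of the program run in dimension one on $w_k$.
\end{lemma}
\begin{proof}
Fix the scalars and change coordinates by $U$. Gaussian vectors and the states $\psi_W$ are invariant and are products over the coordinates. Rotations commute with the Fourier transform, so by~\eqref{eqn:f} each kick becomes a tensor product of one-dimensional kicks. Linear combinations and momentum measurements also act coordinatewise. Now average over the scalars.
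\end{proof}

Until Section~\ref{sec:proof}, all lemmas and propositions concern dimension one. Their programs depend on the parameters and type of the well, but not on the well itself.

\subsection{Smoothed kicks and phase readout}
We use three elementary facts. Replacing the gates of a circuit changes its final state by at most the sum of the gate errors, each evaluated on the intermediate state of the comparison circuit. The total variation distance between measurement outcomes is at most the distance between the states, up to a global phase. Finally,
\begin{equation}\label{eqn:phase}
|e^{i\alpha}-e^{i\alpha'}|^2\le\min\{|\alpha-\alpha'|^2,\ 2|\alpha-\alpha'|\}.
\end{equation}

A \emph{smoothed kick} $G$ is a product of $N$ kicks with the same $y,s,X$, strength $t/N$, and independent jitters. Its phase is an empirical mean with expectation $t\,h(y+sX)$. Thus, for any unit vector $\psi$ independent of the jitters,
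\begin{equation}\label{eqn:smoothed}
\E\big\|(G-e^{it\,h(y+sX)})\psi\big\|^2\le\frac{t^2}{N}\,\E\,w(y+\sigma g+sx)^2,
\end{equation}
where $x$ has the law of $X$ in $\psi$. For bounded wells the right side is at most $t^2K^2/N$.

\begin{lemma}[Readout]\label{lem:readout}
Let $\eps\le1/2$ and $\lambda=\eps^{-2}$. Suppose that the final state of a circuit has expected distance at most $\eps/2$ from $e^{i\lambda a\hat q}\psi_1$, up to a global phase. Then the outcome $p$ satisfies $|p/\lambda-a|\le\eps$ with probability at least $1-\eps$.
\end{lemma}
\begin{proof}
In the comparison state $p\sim\mathcal N(\lambda a,1/4)$. Chebyshev's inequality bounds the failure probability there by $\eps^2/4$.
\end{proof}

\subsection{The size of a measurement outcome}
Increments of $v$ are bounded by those of its monotone variation function. Integrating gives
\begin{equation}\label{eqn:bv}
\int|v(x+u)-v(x)|\,dx\le V|u|,\qquad
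\int\sup_{|u|,|u'|\le\zeta}|v(x+u)-v(x+u')|\,dx\le2V\zeta.
\end{equation}
The function $v_\zeta(x)=\zeta^{-1}\int_0^\zeta v(x+u)\,du$ is $(2K/\zeta)$-Lipschitz, and $\|v-v_\zeta\|_{L^1}\le V\zeta$.

\begin{lemma}\label{lem:crude}
Let $M\ge1$. Consider a circuit with $n$ kicks of jitter $\sigma$ and strength $|t|\le M$, in which every position kick has $|s|\le M$. If the well is confining, assume also that $W=1$ and that all kicks are position kicks with $|y|\le M$. Then $|p|\le\poly(nMV/\eta)$ with probability at least $1-\eta$.
\end{lemma}
\begin{proof}
Replace $v$ by $v_\zeta$. The jitter has density at most $1/(2\sigma)$ and is independent of the incoming state. By~\eqref{eqn:phase}, each kick has expected squared error at most $MV\zeta/\sigma$. For $\zeta=\sigma\eta^2/(4n^2MV)$, the law of $p$ changes by at most $\eta/2$.

In the new circuit $\|\hat p\psi\|$ starts at $1/(2W)$. Momentum kicks preserve it. A position kick increases it by at most
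\[
|ts|\big(2K/\zeta+\|\bar w'(y+\sigma g+s\hat q)\psi\|\big).
\]
The last norm vanishes for bounded wells. For confining wells its expectation is at most $\poly(M)$, because $|\psi|=\psi_1$ throughout. Hence $\E|p|\le\poly(nMV/\eta)$, and Markov's inequality finishes the proof.
\end{proof}

\section{Construction of one-dimensional subroutines}
\subsection{Arithmetic from an unknown well}
Differentiating the Gaussian kernel shows that $|h^{(j)}(x)|=\bigO(1+x^4)$ for each fixed $j$. For bounded wells, $|h^{(j)}|=\bigO(1)$. Put $\mu_2=\E\,h''(g)^2$ and $\mu_3=\E\,h'''(g)^2$.

\begin{lemma}\label{lem:mu}
There are constants $0<m_0<m_1$ with $\mu_2,\mu_3\in[m_0,m_1]$ for all admissible wells.
\end{lemma}
\begin{proof}
The derivative bounds give $m_1$. Suppose that $\mu_2$ or $\mu_3$ tends to zero along a sequence of wells of one type, with $V$ allowed to vary. By the Arzel\`a--Ascoli theorem, along a subsequence the centers converge and the smoothings converge in $C^3$ on compact sets. The limit is a polynomial of degree at most two. For confining wells this contradicts $h(x)\ge x^4/K-2K$. For bounded wells the limit is constant, which contradicts $h(x^*+1)\ge h(x^*)+1/K$.
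\end{proof}

Call a function of a fixed number of real variables \emph{computable} if, for every $M\ge1$ and $\eps\le1/2$, some program evaluates it on any inputs in $[-M,M]$ with error and failure probability at most $\eps$. We require the length and the scalars to be bounded by $\poly(M/\eps)$. The function may depend on $w$, though the program may not.

\begin{lemma}[Arithmetic]\label{lem:arith}
The functions $h'(x)$, $h''(x)a$, $h'''(x)$, $a/\mu_2$, $a/\mu_3$, and $abc$ are computable. So is $\sgn(a)$, on inputs with $|a|\ge\eps$. For bounded wells, the program for $h'(x)$ with $M=1$ works for every real $x$.
\end{lemma}
\begin{proof}
For $h'(x)$, apply to $\psi_1$ a smoothed position kick with $y=x$ and $t=\lambda/s$, where $\lambda=\eps^{-2}$ and $s\le1$. By Taylor's theorem, $e^{it\,h(x+s\hat q)}\psi_1$ is within $\lambda s\poly(M)$ of $e^{i\lambda h'(x)\hat q}\psi_1$, up to a phase. Choose $1/s$ and then $N$ polynomially large, and use~\eqref{eqn:smoothed} and Lemma~\ref{lem:readout}. For bounded wells these estimates are uniform in $x$.

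Among functions whose values and Lipschitz constants on $[-M,M]$ are at most $\poly(M)$, computability has two closure properties. It is preserved by composition, since the inner accuracy can be made polynomially smaller. It is also preserved by averaging one argument over a Gaussian. Indeed, by Chebyshev's inequality $N=\poly(M/\eps)$ samples suffice. They all lie in $[-4N/\eps,4N/\eps]$ except with probability $\eps/4$, and we evaluate each term with parameter $\eps/(4N)$.

The difference quotients
\[
\frac{h'(x+sa)-h'(x)}{s},\qquad
\frac{h'(x+sa+sb)-h'(x+sa)-h'(x+sb)+h'(x)}{s^2}
\]
approximate $h''(x)a$ and $h'''(x)ab$ to within $s\poly(M)$, so these two functions are computable. By closure, so are
\begin{align*}
h'''(x)&=\E[h'''(x)\,g\,g],&\mu_2a&=\E[h''(g)\,(h''(g)a)],\\
\mu_3abc&=\E[h'''(g)\,(h'''(g)ab)\,c],&\mu_3a&=\E[\mu_3\,g\,g\,a].
\end{align*}
For $\mu\in\{\mu_2,\mu_3\}$, the iteration $b\leftarrow b+(a-\mu b)/m_1$ from $b=0$ contracts to $a/\mu$ with factor at most $1-m_0/m_1$. It takes $\bigO(\log(M/\eps))$ steps and amplifies the error per step by a constant. This gives $a/\mu$, and then $abc$.

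For the sign, iterate $x\leftarrow(3x-x^3)/2$ from $x=a/M$. On $[-1,1]$ this map preserves the sign. It multiplies $|x|$ by at least $11/8$ when $|x|\le1/2$, and multiplies $1-|x|$ by at most $5/8$ otherwise. So $\bigO(\log(M/\eps))$ steps suffice, with an absolute constant. The map is $2$-Lipschitz on $[-3/2,3/2]$, so errors grow by a factor at most $\poly(M/\eps)$.
\end{proof}

In particular, a program can approximate a random sign $e=\sgn(g)$, since $\eps\le|g|\le1/\eps$ with probability at least $1-2\eps$. This sign substitutes for the constant $1$, which is not an instruction.

\subsection{The 1D search problem}
\begin{lemma}[Sampling]\label{lem:sample}
For every constant $\eps_0>0$, there is a program $\Sample$ of constant length whose output satisfies $|z-x^*|\le3r/2$ with probability at least $1-\eps_0$. For every $\eta\le1/2$, with probability at least $1-\eta$ all its variables are bounded by $(V/\eta)^{\bigO(1)}$.
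\end{lemma}
\begin{proof}
Take a random sign $e$ and a grid $x_j=j\ell e$, $|j|\le n$, with $n\ell=K+1$. Put $u_j=h'(x_j)$ and
\[
H_j=\ell e\sum_{-n<i\le j}u_i,\qquad
A=e\,\frac{\sum_jj\ell\exp(-\kappa H_j)}{\sum_j\exp(-\kappa H_j)}.
\]
Then $H_j=h(x_j)-h(x_{-n})+\bigO(\ell)$. Fix a small constant $\ell$. By condition 3 of Definition~\ref{defn:well}, if $|x_j-x^*|\ge r$, then $H_j$ exceeds the value at the grid point nearest $x^*$ by at least $1/(2K)$. These points have total weight at most $(2n+1)\exp(-\kappa/(2K))$ in $A$. Hence $|A-x^*|\le5r/4$ for a large constant $\kappa$.

The formula for $A$ is a fixed continuous odd function of $(e,u_{-n},\dots,u_n)$, whose arguments lie in a fixed cube. Approximate it there to within $r/8$ by a polynomial, and keep the odd part. An odd polynomial is a linear combination of iterated triple products. By Lemma~\ref{lem:arith}, a program of constant length evaluates it to within $r/8$ with probability at least $1-\eps_0$.

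The last claim follows by induction over the constantly many instructions, using Lemma~\ref{lem:crude} for the circuits.
\end{proof}

\subsection{Toward high dimensions}
To use Lemma~\ref{lem:factor} with a union bound, we must lower the failure probability below $1/d$. Averaging achieves this once failed samples are bounded by a constant. The next proposition, proved in Sections~\ref{sec:confining} and~\ref{sec:bounded}, supplies that bound.

\begin{proposition}[Clipping]\label{prop:clip}
There is a constant $C$ with the following property. For all $D\ge2$ and $\eta\le1/2$, there is a program $\Clip$ that, on any input $|z|\le D$, returns with probability at least $1-\eta$ a number $z'$ such that
\[
|z'|\le C,\qquad\text{and}\qquad |z'-z|\le r/4\ \text{ if }\ |z|\le K+2.
\]
Its length is $\bigO(\log D)$ for confining wells and $\poly(\log(DV/\eta))$ for bounded wells. Its scalars are bounded by $2^{\poly(\log(DV/\eta))}$.
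\end{proposition}

\section{Quantum algorithm and complexity analysis}
\subsection{Main results}
\begin{algorithm}[htbp]
\caption{Clipped averaging in the hidden basis}\label{algo:main}
Run $\Sample$ on $f$ independently $n=\bigO(\log d)$ times.\\
Apply $\Clip$ to each of the $n$ resulting vectors, with $D=(dV)^{\bigO(1)}$.\\
Let $\yy$ be the mean of the clipped vectors.\\
If the wells are known to be regular, take $\bigO(\log(d/\delta))$ steps $\yy\leftarrow\yy-\nabla f(\yy)/K$, estimating each gradient with one kick.\\
Return $\yy$.
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $d\ge2$, and let $f$ be an instance as in Definition~\ref{defn:instance}. With probability at least $2/3$, Algorithm~\ref{algo:main} without line 4 returns $\yy$ with $\|U(\yy-\xx^*)\|_\infty\le3r$. The number of queries is
\[
\bigO\big(\log d\cdot\log(dV)\big)\ \text{ for confining wells},\qquad
\poly(\log(dV))\ \text{ for bounded wells}.
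\]
If the wells are regular and $0<\delta\le1/2$, the full algorithm uses $\bigO(\log(d/\delta))$ further queries and achieves $\|\yy-\xx^*\|\le\delta$ with probability at least $2/3$. In all cases it uses $\tbigO(d)$ additional 1- and 2-qubit gates.
\end{theorem}

Theorem~\ref{thm:informal} follows from the examples in Section~\ref{sec:problem}. For square wells, note that $3r<a$.

\subsection{Clipping for confining wells}\label{sec:confining}
At large scales the discontinuous part of a confining well is negligible, and the quartic part provides a reliable nonlinearity.

\begin{proof}[Proof of Proposition~\ref{prop:clip} for confining wells]
Let $\eps$ be small and $\lambda=\eps^{-2}$. For a large $\Lambda=\poly(1/\eps)$, put $u(x)=\bar w(\Lambda x)/\Lambda^4$, so that $|u''(x)|\le K(\Lambda^{-2}+x^2)$. For $|x|\le1$, apply to $\psi_1$ the single kick with phase
\[
\lambda\Lambda^{-3}w(\Lambda x+\sigma g+q)
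=\lambda\Lambda\,u\big(x+(\sigma g+q)/\Lambda\big)+\bigO(\lambda\Lambda^{-3}).
\]
By Taylor's theorem, the result has expected distance $\bigO(\lambda/\Lambda)$ from $e^{i\lambda u'(x)\hat q}\psi_1$, up to a phase. So one kick gives $u'(x)$ with error and failure probability at most $\eps$.

Let $m=\lceil K^2\rceil$ and $R(x)=m^{-1}\sum_{j=1}^mu'(jx/m)$. The Riemann sum $xR(x)$ differs from $u(x)-u(0)$ by at most $Kx^2(\Lambda^{-2}+x^2)/(2m)$. Therefore, for $|x|\le1$,
\[
xR(x)\ge\frac{x^4}{2K}-\frac{3K}{\Lambda^2},\qquad
|R(x)|\le\frac{K|x|^3}{3}+\frac{2K}{\Lambda^2}.
\]
Take $\Lambda^2\ge12K^2/\eps^4$ and put $\theta=1/(32K^2)$. For $|x|\ge\eps$ we get $R(x)/(Kx^3)\in[8\theta,1]$. For $|x|<\eps$ we get $|R(x)|/K\le\eps$. Hence, except with probability $m\eps$, our estimate $\widetilde R(x)$ of $R(x)/K$ satisfies
\[
|\widetilde R(x)-\mu x^3|\le3\eps\quad\text{for some }\mu\in[8\theta,1].
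\]

Start with $S=D$. While $S>C$, set $z\leftarrow z-S\widetilde R(z/S)$ and then $S\leftarrow(1-\theta)S$. We have $|x-\mu x^3|\le1-2\theta$ on $[-1,1]$, as one sees by treating $|x|\le1/2$ and $|x|\ge1/2$ separately. So the invariant $|z|\le S$ is preserved if $3\eps\le\theta$. After $\bigO(\log D)$ steps, $|z|\le C$.

While $|z|\le K+3$, a step moves $z$ by at most $(K+3)^3/S^2+3\eps S$. These bounds sum to at most $(K+3)^3/(\theta C^2)+3\eps D/\theta$. Choose the constant $C$ so that the first term is at most $r/8$. Let $\eps$ be a small constant multiple of $\eta/D$. Then the second term is at most $r/8$, and the total failure probability is at most $\eta$. By induction, an input with $|z|\le K+2$ stays below $K+3$ and moves by at most $r/4$.
\end{proof}

\subsection{Clipping for bounded wells}\label{sec:bounded}
Throughout this section the well is bounded. We first build the switch, which either copies its input or returns almost exactly zero, according to an offset $b$.

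\begin{lemma}[Switch]\label{lem:switch}
For every integer $L\ge1$ and $\eps\le1/2$, there are a number $\beta=1/\poly(L/\eps)$ and a program $\Switch(a,b)$ of length $\poly(L/\eps)$ whose output $o$ has the following properties, for all $\eta\le1/2$.
\begin{enumerate}
\item If $|a|\le1$ and $|b|\le\beta$, then $|o-a|\le\eps$ with probability at least $1-\eps$.
\item There is $B=2^LV\poly(L/(\eps\eta))$ such that, if $a$ is fixed and $b$ is random with density at most $1/B$, then $|o|\le2^{-L}/\eta$ with probability at least $1-\eta$.
\item For all $a$ and $b$, we have $|o|\le\poly(LV/(\eps\eta))$ with probability at least $1-\eta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\lambda=\eps^{-2}$, and let $\beta\le1/2$ be a small constant multiple of $\eps/(L\lambda)$. Draw $g_1,\dots,g_m$ and compute estimates $c_i$ of $h'''(g_i)/\mu_3$. By Lemma~\ref{lem:arith} and Chebyshev's inequality, at cost $\poly(1/\beta)$ we can ensure that, with probability at least $1-\beta$,
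\begin{equation}\label{eqn:calib}
\max_i|c_i|=\bigO(1),\qquad\Big|\frac1m\sum_{i=1}^mc_ih'''(g_i)-1\Big|\le\beta.
\end{equation}
With $\Delta_uh(y)=h(y+u)-h(y)$, define
\[
\Theta(x)=\frac{1}{2m\beta^3}\sum_{i=1}^m\big(\Delta_{\beta c_i}\Delta_{\beta x}^2h\big)(b+g_i).
\]
This is a linear combination, with fixed scalar coefficients, of the values
\[
h(b+g_i+j\beta c_i+j'\beta x),\qquad j\in\{0,1\},\quad j'\in\{0,1,2\}.
\]

The circuit starts in $\psi_{2^L}$. For $W=2^L,2^{L-1/2},\dots,2^{1/2}$ in turn, it applies $e^{i\Theta(\hat q/W)/2}$ and then $e^{i\Theta(W\hat p)}$. Finally it applies $e^{-i\lambda\Theta(\hat q)}$ and $e^{i\lambda\Theta(a+\hat q)}$, measures $\hat p$, and returns $o=p/\lambda$. We implement each of these $4L+2$ gates by smoothed kicks. By~\eqref{eqn:smoothed}, $\poly(1/\beta)$ kicks of strength at most $\poly(1/\beta)$ give expected error at most $\beta$ per gate. Position kicks have $|s|\le1$, and momentum kicks have $|s|\le2^L$.

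\emph{Part 1.} Since $h''''$ is bounded,
\[
\Delta_u\Delta_{u'}^2h(y)=uu'^2\big(h'''(y)+\bigO(|u|+|u'|)\big).
\]
If $|b|\le\beta$ and~\eqref{eqn:calib} holds, it follows that
\begin{equation}\label{eqn:theta}
\Theta(x)=x^2/2+\bigO\big(\beta(1+|x|^3)\big)\qquad\text{for all real }x.
\end{equation}
Consider the comparison circuit with $x^2/2$ in place of $\Theta$. In the conjugate variables $Q=q/W$ and $P=Wp$, the state $\psi_W$ is proportional to $e^{-Q^2/4}$. The first gate of a stage turns it into $e^{-(1-i)Q^2/4}$, whose Fourier transform is proportional to $e^{-(1+i)P^2/2}$. The second gate turns this into $e^{-P^2/2}$, which is the state $\psi_{W/\sqrt2}$. After $2L$ stages the state is $\psi_1$. The last two gates then give $e^{i\lambda a\hat q}\psi_1$, up to a phase.

At each gate of the comparison circuit, the argument of $\Theta$ is Gaussian, with mean in $[-1,1]$ and variance at most one. By~\eqref{eqn:theta}, each gate has error $\bigO(\lambda\beta)$. Including the smoothing errors and the failure of~\eqref{eqn:calib}, the expected distance is $\bigO(L\lambda\beta)\le\eps/2$. Lemma~\ref{lem:readout} applies.

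\emph{Part 2.} Every kick of this circuit has the form $e^{itw(b+y+sX)}$, where $y$ includes the jitter and is independent of $b$. Compare it with the global phase $e^{itw(b+y)}$. The comparison circuit stays in $\psi_{2^L}$, where $\E|sX|\le2^L$ for both kinds of kick. Averaging over $b$ and using~\eqref{eqn:phase} and~\eqref{eqn:bv}, we get
\[
\E\big\|(e^{itw(b+y+sX)}-e^{itw(b+y)})\psi_{2^L}\big\|^2\le2|t|V2^L/B.
\]
For $B$ as stated, the total expected error is at most $\eta/2$. In $\psi_{2^L}$, the event $|p|>2^{-L}/\eta$ has probability at most $\eta^2/4$.

\emph{Part 3} is Lemma~\ref{lem:crude}.
\end{proof}

Next we produce the offset. For a small constant $s_0>0$, define
\[
\sat(x)=\frac{1}{s_0\mu_2}\,\E\big[h''(g)\big(h'(g+s_0x)-h'(g)\big)\big].
\]
Taylor's theorem gives $|\sat(x)-x|=\bigO(s_0x^2)$. Fix $s_0$ so that $|\sat(x)-x|\le|x|/8$ for $|x|\le2$. Both $|\sat|$ and $|\sat'|$ are bounded on $\R$ by a constant $C_0$. The input enters only through the bounded quantity $h'(g+s_0x)$. So Lemma~\ref{lem:arith} evaluates $\sat$ at \emph{every} real input, with error and failure probability $\eps$, in length $\poly(1/\eps)$.

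For an integer $J\ge2$, put $\Phi(z)=\sum_{j=0}^J\sat(2^{-j}z)^2$. This function is $4C_0^2$-Lipschitz, and
\begin{equation}\label{eqn:Phi}
|z|\le\tfrac14\ \Longrightarrow\ \Phi(z)\le\tfrac14,\qquad\quad
1\le|z|\le2^J\ \Longrightarrow\ \Phi(z)>\tfrac34.
\end{equation}
The first bound is a geometric sum. For the second, some $2^{-j}|z|$ lies in $[1,2]$ and contributes at least $(7/8)^2$.

\begin{lemma}[Test]\label{lem:test}
For $\tau\in[0,1]$, $\eps\le1/2$, and $B'\ge2$, there is a program $\Test$ of length $\poly(J\log(B')/\eps)$ with the following property. On any real input $z$, with probability at least $1-\eps$ its output $x$ satisfies
\[
|x|\le1\ \text{ if }\ \Phi(z)\ge\tau+\eps,\qquad\quad
|x|\ge B'\ \text{ if }\ \Phi(z)\le\tau-\eps.
\]
\end{lemma}
\begin{proof}
Take a random sign $e$. The number $e\Phi(z)-\tau e$ is a linear combination of $e$ and triple products of bounded computable quantities. If $|\Phi(z)-\tau|\ge\eps$, Lemma~\ref{lem:arith} lets us compute
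\[
x=\tfrac52(C_0+1)\big(e-\sgn(e\Phi(z)-\tau e)\big)
\]
to within $1$, except with probability $\eps/2$. This gives $|x|\le1$ in the first case and $|x|\ge4(C_0+1)$ in the second.

Now repeat $x\leftarrow2(x-\sat(x))$ for $\lceil\log_{3/2}B'\rceil$ steps. Evaluate $\sat$ to within $1/8$, with total failure probability at most $\eps/2$. A step preserves $|x|\le1$. If $|x|\ge4(C_0+1)$, it multiplies $|x|$ by at least $3/2$.
\end{proof}

The test gives no guarantee near its threshold. We therefore choose the thresholds at random and raise them from round to round, so that a value accepted once is safely accepted afterwards.

\begin{proof}[Proof of Proposition~\ref{prop:clip} for bounded wells]
Put $C=4(K+2)$, divide the input by $C$, and multiply the output by $C$. It then suffices to achieve $|z'|\le1$, together with $|z'-z|\le r/(4C)$ when $|z|\le1/4$. Assume that $D$ is a power of two. For a large constant $A$, set
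\[
T=\lceil\log_2(2/\eta)\rceil,\quad J=\lceil A\log^2(DV/\eta)\rceil,\quad
L=3J,\quad\eps=\frac1{100J},\quad\eta'=\frac{\eta}{20J^2}.
\]
Take $\beta$ and $B$ from Lemma~\ref{lem:switch} with parameters $L,\eps,\eta'$, and put $B'=JB/\beta$. By part 3 of that lemma, there is a power of two $\Lambda\le\poly(JV/\eta)$ such that a switch output exceeds $(\Lambda-1)/2$ in absolute value with probability at most $\eta'$. Put $D_t=D\Lambda^t$. Since $\log\Lambda=\bigO(\log(JV/\eta))$, a large $A$ ensures
\begin{equation}\label{eqn:J}
T\le J,\qquad D_T\le2^J,\qquad
2^{-J}\le\min\Big\{\frac{\eta'}2,\ \frac{\eps}{4C_0^2},\ \frac{r}{4CT}\Big\}.
\end{equation}
Let $\tau_t=1/4+t/(2T)$. Round $t=1,\dots,T$ has two steps.
\begin{enumerate}
\item Draw a scalar $\tau$ uniformly from $[\tau_t-1/(4T),\tau_t]$. Run $\Test$ on the current $z$ independently $J$ times, obtaining $x_1,\dots,x_J$.
\item For $S=D_{t-1},D_{t-1}/2,\dots,1/2$, draw fresh scalars $\xi_1,\dots,\xi_J$ uniformly from $[0,1]$ and set
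\[
b=\frac\beta J\sum_{i=1}^J\xi_ix_i,\qquad z\leftarrow z-S\cdot\Switch(z/S,b).
\]
\end{enumerate}
The program has length $\poly(J)$ and scalars at most $2^{\poly(J)}$. It calls the switch at most $J+2$ times per round, hence at most $2J^2$ times in all.

With $z$ the value at the start of a round, call the round \emph{off} if $\Phi(z)\le\tau-\eps$, and \emph{on} if $\Phi(z)\ge\tau+\eps$. In an off round, some $|x_i|\ge B'$ except with probability $2^{-J}$. In that case, before each switch call, the conditional density of $b$ given the past is at most $1/B$. Part 2 of Lemma~\ref{lem:switch} then applies.

Call it an \emph{accident} if a switch output exceeds $(\Lambda-1)/2$ in absolute value, or if it exceeds $2^{-L}/\eta'$ in an off round. The probability of any accident is at most $4J^2\eta'+T2^{-J}\le\eta/2$. Without accidents, $|z|\le D_t$ after round $t$, because the scales of that round sum to less than $2D_{t-1}$. Likewise, an off round moves $z$ by at most $2^{J+1}2^{-3J}/\eta'\le2^{-J}$, and so changes $\Phi(z)$ by at most $\eps$.

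Say that $z$ is \emph{settled} after round $t\ge0$ if $\Phi(z)\le\tau_t$. An off round without accidents ends settled. If $z$ is settled after round $t-1$, then round $t$ is off, since $\tau\ge\tau_{t-1}+1/(4T)$. Thus, without accidents, a settled value remains settled.

Now condition on any history without accidents before round $t$. The round is neither on nor off with probability at most $8T\eps\le0.08$. If it is on, then except with probability $(2J+2)\eps\le0.04$, all $|x_i|\le1$ and every switch call obeys part 1 of Lemma~\ref{lem:switch}. Here we use induction over the scales: each such call turns $|z|\le S$ into $|z|\le S/2$. The round then ends with $|z|\le1/4$, which is settled by~\eqref{eqn:Phi}. So the conditional probability that the round has no accident and ends unsettled is below $1/2$.

Except with probability $\eta/2+2^{-T}\le\eta$, there is therefore no accident and the final value is settled. It satisfies $\Phi(z')\le3/4$ and $|z'|\le2^J$, so $|z'|<1$ by~\eqref{eqn:Phi}. An input with $|z|\le1/4$ is settled from the start. It moves by at most $T2^{-J}\le r/(4C)$.
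\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}
We need one more lemma, proved in Appendix~\ref{append:digital}, to pass from continuous registers to qubits.

\begin{lemma}[Digital implementation]\label{lem:digital}
Consider a program of length $n$ whose scalars and inverse jitters are at most $2^b$. If the wells are confining, assume that it uses only position kicks. Suppose that, on $f$, all Gaussian vectors and measurement outcomes have norm at most $2^b$ except with probability $p_0$. Then the program can be implemented with two queries per kick and $d\poly(n,b,\log(dV))$ gates. Under a suitable coupling, the two outputs are within distance $2^{-b}$ except with probability $p_0+2^{-b}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first analyze Algorithm~\ref{algo:main} in dimension one. Put $\eta=1/(50d)$ and $\eps_0=r/(8(C+K))$, with $C$ from Proposition~\ref{prop:clip}. By Hoeffding's inequality, we can choose $n=\bigO(\log d)$ so that, except with probability $\eta$, at most $2\eps_0n$ samples are farther than $3r/2$ from $x^*$. By Lemma~\ref{lem:sample}, all variables of all $n$ runs are bounded by some $D=(dV)^{\bigO(1)}$, except with probability $\eta$.

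Run $\Clip$ with failure probability $\eta/n$. A sample within $3r/2$ of $x^*$ has absolute value at most $K+2$, so it ends within $7r/4$ of $x^*$. Every other sample ends within $C+K$ of $x^*$. With probability at least $1-3\eta$, the mean therefore satisfies
\[
|y-x^*|\le7r/4+2\eps_0(C+K)=2r.
\]
So far the length is $\bigO(\log d\cdot\log(dV))$ for confining wells and $\poly(\log(dV))$ for bounded wells.

Suppose that the well is regular and $|y-x^*|\le2r$. Apply to $\psi_1$ one kick with phase $(\lambda/s)\,w(y+sg+sq)$, where $\lambda=\eps^{-2}$ and the jitter is $s$. When $|s(g+q)|\le r$, this phase differs from its affine Taylor approximation by at most $\lambda Ks(g+q)^2/2$. The remaining event has probability at most $2s^2/r^2$. For $s$ a small constant multiple of $\eps^3$, Lemma~\ref{lem:readout} thus gives $w'(y)$ with error and failure probability $\eps$. A successful gradient step produces $y'$ with
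\[
|y'-x^*|\le(1-K^{-2})|y-x^*|+\eps/K.
\]
Let $\eps$ be a small constant multiple of $(\delta/d)^2$. Except with probability $\eta$, the iterates stay within $2r$ of $x^*$, and after $\bigO(\log(d/\delta))$ steps they are within $\delta/(2\sqrt d)$.

Except with a further probability $\eta$, all Gaussians and measurement outcomes are bounded by $2^{\poly(\log(dV/\delta))}$. For the bounded-well clipper this follows from Lemma~\ref{lem:crude}. For the confining-well clipper and the gradient steps it follows from the success of the readouts.

By Lemma~\ref{lem:factor} and a union bound, these conclusions hold for all $d$ hidden coordinates with probability at least $1-5d\eta=9/10$. Apply Lemma~\ref{lem:digital} with $p_0=1/10$ and a sufficiently large $b=\poly(\log(dV/\delta))$, taking $\delta=1/2$ if line 4 is omitted. This gives the stated accuracies and gate count with success probability greater than $2/3$.
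\end{proof}

\section{Query complexity of classical algorithms}\label{sec:classical}
\subsection{Lower bounds}
We use the usual conditioning argument for adaptive queries to a rotation-invariant matrix, as in~\cite{SER}.

\begin{theorem}\label{thm:classical}
Let $d\ge3$, and consider randomized classical algorithms that receive exact real answers and succeed with probability at least $2/3$.
\begin{enumerate}
\item If $w$ has minimizer $x^*\ne0$ and $\delta\le|x^*|/3$, then finding a point within $\delta$ of $\xx^*$ on $\mathcal C(w,d)$ requires at least $d$ queries.
\item For square wells with a common center $x^*$ and half-width $a\le|x^*|/3$, finding a global minimizer requires more than $d/4$ queries. This holds even if each query returns the germ of $f$, and hence all its derivatives.
\end{enumerate}
\end{theorem}
\begin{proof}
Draw $U$ from the Haar measure and fix the coins of a $T$-query algorithm, with $T<d$. Answer a query $\xx$ with the entire vector $U\xx$, which determines $f(\xx)$. By linearity we may assume that the queries $\xx_1,\dots,\xx_T$ are orthonormal. Given the first $j$ answers, $U$ is uniform among the orthogonal matrices consistent with them. By induction, $U\xx_1,\dots,U\xx_T$ is a uniformly random frame. Let $\Pi$ project onto its orthogonal complement.

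The transcript determines the component of $\xx^*=x^*U^\top\one$ in the span of the queries. The other component has length $|x^*|\,\|\Pi\one\|$, and its conditional law is symmetric under negation. If that length exceeds $\delta$, no output is within $\delta$ of both resulting points. Hence
\begin{equation}\label{eqn:lb}
\Pr[\|\yy-\xx^*\|\le\delta]\le\tfrac12+\tfrac12\Pr\big[|x^*|\,\|\Pi\one\|\le\delta\big].
\end{equation}

For part 1, take $T=d-1$. Then $\|\Pi\one\|$ is distributed as $\sqrt d\,|\theta_1|$ for a uniform unit vector $\theta$. The density of $\sqrt d\,\theta_1$ is at most $\Gamma(d/2)/(\sqrt{\pi d}\,\Gamma((d-1)/2))\le1/\sqrt{2\pi}$. So the last probability in~\eqref{eqn:lb} is below $1/3$.

For part 2, the germ away from the jumps is one of $d+1$ constants. Only finitely many queries can be reached through such answers, and almost surely none of them lies on a jump. Thus the germs carry no more information than the values. Every minimizer is within $a\sqrt d$ of $\xx^*$. With $\delta=a\sqrt d$ and $T\le d/4$, Markov's inequality bounds the last probability in~\eqref{eqn:lb} by
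\[
\Pr\big[d-\|\Pi\one\|^2\ge8d/9\big]\le\frac{9T}{8d}<\frac13.\qedhere
\]
\end{proof}

\subsection{A nearly matching algorithm for square wells}
\begin{proposition}
For a fixed half-width $a$ and centers $|x_k^*|\le K$, a classical algorithm solves the rotated square well problem with probability at least $2/3$ using $\bigO(d\log d)$ queries.
\end{proposition}
\begin{proof}
Take $\sigma=1$ and assume $K\ge a$. For independent Gaussians $\bg,\bg'$, let $G=(f(\yy+\bg)-f(\yy+\bg'))\,\bg$. Differentiating the Gaussian kernel gives $\E(UG)_k=h_k'((U\yy)_k)$. The scalar factor in $G$ is a sum of $d$ independent centered variables in $[-1,1]$. So $(UG)_k$ is a product of sub-Gaussian variables and has sub-exponential norm $\bigO(\sqrt d)$. By Bernstein's inequality~\cite[Sections 2.7--2.8]{Vershynin}, the mean of $N$ copies has error above $\eps\le1$ with probability at most $2\exp(-\Omega(N\eps^2/d))$.

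The derivative $h_k'(x)$ has the sign of $x-x_k^*$, and $|h_k'|\le1$. Let $2\eps>0$ be the minimum of $|h_k'|$ on $a/2\le|x-x_k^*|\le K$, which does not depend on $k$. Start at the origin and take gradient steps of size $a/4$, using estimates with error at most $\eps$ in every hidden coordinate. Each step moves a coordinate by at most $3a/8$. A coordinate at distance at least $a/2$ from its center approaches it by at least $a\eps/4$. A closer coordinate ends at distance below $7a/8$. After a number of steps depending only on $a$ and $K$, all coordinates lie in their wells. By a union bound, $N=\bigO(d\log d)$ samples per step suffice.
\end{proof}

\appendix
\section{Digital implementation of programs}\label{append:digital}
\subsection{The discrete Fourier transform}
Let $N$ be a power of two, and use a centered grid with $N$ points per axis and mesh $\ell=\sqrt{2\pi/N}$. Identify register states with functions that are constant on grid cells and vanish outside the grid. The centered quantum Fourier transform on one axis then extends to a contraction $\widetilde F$ on $L^2$. Its kernel on the grid box is $(2\pi)^{-1/2}e^{-i[p][q]}$, where $[\cdot]$ denotes rounding to the grid. Let $F$ be the continuous Fourier transform on that axis.

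Suppose that a unit vector $\psi\in L^2(\R^d)$ has root-mean-square position and momentum at most $E\ge1$ along that axis. Let $\chi$ be the indicator of $[-R,R]$ on the axis, with $R=\ell^{-1/3}$. The Hilbert--Schmidt bound for the one-dimensional kernels gives $\|\chi(\widetilde F-F)\chi\|=\bigO(R^2\ell)$. Also $\|(1-\chi)\psi\|$ and $\|(1-\chi)F\psi\|$ are at most $E/R$. Since $\widetilde F$ is a contraction,
\begin{equation}\label{eqn:dft}
\|(\widetilde F-F)\psi\|^2\le2\,|\langle F\psi,(\widetilde F-F)\psi\rangle|
=\bigO(E/R+R^2\ell)=\bigO(E\ell^{1/3}).
\end{equation}
The errors for the $d$ axes add.

\subsection{Proof of Lemma~\ref{lem:digital}}
\begin{proof}
Prepare the discretized product Gaussian one axis at a time~\cite{GR}, and use $\widetilde F$ for Fourier transforms. Implement a kick by computing the query point, querying $f$, rotating the phase, and uncomputing. Carry out all arithmetic, state preparation, and oracle evaluations to precision $\ell$. Each instruction or kick costs $d\poly(n,b,\log d,\log N)$ gates.

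Write $\Gamma$ for bounds of the form $2^{\poly(n,b,\log(dV))}$ that do not depend on $\ell$ or on the parameter $\zeta\le1$ below. We couple the two runs so that every digital Gaussian, random scalar, and measurement outcome is the rounding of its ideal counterpart. As long as this holds and the assumed norm bounds are not violated, the variables have norm at most $\Gamma$ and differ between the runs by at most $\Gamma\ell$. This is because they are linear combinations of Gaussians and outcomes.

It remains to continue the coupling through one circuit. Compare both its ideal and its digital version with a reference circuit: the ideal one with every $v_k$ replaced by $(v_k)_\zeta$. A position kick preserves the position density and increases $\|\hat p\psi\|$ by at most the norm of the phase gradient times $\psi$. The symmetric statement holds for momentum kicks. For bounded wells the phases are $(\Gamma/\zeta)$-Lipschitz. For confining wells the position density stays Gaussian, so the polynomially growing gradients of the $\bar w_k$ contribute at most $\Gamma$. Hence all reference states have root-mean-square position and momentum at most $\Gamma/\zeta$. By~\eqref{eqn:dft}, the Fourier transforms contribute error at most $\Gamma\zeta^{-1/2}\ell^{1/6}$. Discretizing the initial Gaussian contributes at most $\Gamma\ell$.

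If $\Gamma\ell\le\zeta$, each digital query point is within $\zeta$ of the ideal one. The jitter of a kick is independent of the incoming reference state, and each of its hidden coordinates has density at most $2^b$. By~\eqref{eqn:bv}, the terms $v_k$ change the phase by at most $\Gamma\zeta$ in expectation. The same bound holds for the smooth terms and for rounding. By~\eqref{eqn:phase}, the ideal and the digital kick each have expected error at most $\Gamma\sqrt\zeta$ on the reference state.

The ideal and digital final states therefore have expected distance at most
\[
\Gamma\big(\sqrt\zeta+\zeta^{-1/2}\ell^{1/6}\big).
\]
Choose $\zeta$, and then $\ell$, so that this is at most $2^{-b}/n$ and $\Gamma\ell\le\min(\zeta,2^{-b})$. This requires only $\log N=\poly(n,b,\log(dV))$. The digital outcome can then be coupled to equal the rounded ideal outcome, except with probability $2^{-b}/n$. A union bound over the circuits completes the proof.
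\end{proof}

\end{document}
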